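# LQG Risk-Sensitive Major-Minor Mean-Field Games with Public Randomization: A Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linear closed-loop equilibrium of a linear-quadratic-Gaussian (LQG) risk-sensitive mean-field game with a major agent remains the only equilibrium when strategies may be nonlinear, path-dependent and publicly randomized. We treat the infinite-population model with constant invertible volatilities and bounded initial states, on any horizon on which its Riccati consistency equations are solvable. Let $\delta_0$, $\sigma_0$, $B_0$ and $R_0$ be the major agent's risk sensitivity, volatility, control matrix and control weight. If $\delta_0\sigma_0\sigma_0^\top\ge B_0R_0^{-1}B_0^\top$, every equilibrium with finite costs is the linear one. If this inequality fails and the coupling between the major and minor agents is nondegenerate, there is a continuum of exact, publicly randomized equilibria. In that case every number above the major agent's cost in the linear equilibrium is its cost in some equilibrium.

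## 1. Introduction

In risk-sensitive control, which originates with Jacobson [1], an agent minimizes the expected exponential of its accumulated cost. In a mean-field game (MFG) with a major agent, introduced by Huang [2], one influential agent interacts with a continuum of negligible ones. Liu, Firoozi and Breton [3] combine the two in an LQG model. Using a variational method and a risk-neutral measure for each agent, they obtain a closed-loop Nash equilibrium and show that it is unique among *linear Markovian* strategies.

For a single agent, restricting attention to linear strategies loses nothing, because the cost functional is strictly convex. In the game, the minor agents observe the major agent's state. They could condition on its history, and the major agent would then have a reason to protect its record. We ask whether such behavior can occur in equilibrium, and how the answer depends on risk sensitivity.

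We assume that the volatilities are constant and invertible, that the initial states are bounded, and that the consistency equations of [3] are solvable. Our contributions for the infinite-population game are as follows.

- If $\delta_0\sigma_0\sigma_0^\top\ge B_0R_0^{-1}B_0^\top$, the linear equilibrium is the only one with finite costs, even when memory and public randomization are allowed (Theorem 4). We need no monotonicity or smallness condition, and no growth or regularity condition on strategies. The case of equality is included.
- If the inequality fails, and the coupling condition (14) below holds, there is a continuum of exact equilibria with public randomization (Theorem 5). Condition (14) says that the minor agents react to the major agent in a way that affects its running cost.

Under (14), uniqueness therefore holds exactly when
$$\delta_0\ \ge\ \lambda_{\max}\big(\sigma_0^{-1}B_0R_0^{-1}B_0^\top\sigma_0^{-\top}\big).$$
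The threshold does not involve the horizon, the strength of the coupling, or the minor agents' risk sensitivities. The matrix $BR^{-1}B^\top-\delta\sigma\sigma^\top$ is the quadratic coefficient of the risk-sensitive Riccati equation, and it is often assumed nonnegative to guarantee solvability (see e.g. [4, (H4)]). Uniqueness requires the opposite sign for the major agent.

Section 2 discusses related work. Section 3 sets up the model and analyzes best responses in a general random environment. Section 4 proves the two theorems and applies them to the examples of [3]. Section 5 concludes.

## 2. Literature Review

### 2.1. Risk-Sensitive Games

Risk-sensitive MFGs were formulated in [5]. LQG versions with common noise and with graphon interactions appear in [6] and [4]. Delarue and Lavigne [7] prove uniqueness for robust MFGs under monotonicity conditions. None of these models has a strategic major agent.

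Wang [8] studies two risk-sensitive players who steer one diffusion. That work identifies the curve of risk parameters on which every bounded path-dependent terminal payoff gives a unique equilibrium in BMO controls. Off the curve, multiplicity comes from specially constructed payoffs. In our setting the costs are fixed quadratic functions.

### 2.2. Uniqueness in Games with a Major Agent

Apart from [3], the closest uniqueness results are risk-neutral. Delarue and Mou [9] obtain uniqueness on arbitrary horizons under Lasry–Lions monotonicity, bounded state costs, a BMO condition on the major agent's feedback, and sufficiently large major noise. Meynard [10] obtains short-time uniqueness of Lipschitz solutions. For a repeated game between a large player and a continuum under Brownian monitoring, Faingold and Sannikov [11] show that, with complete information, memory yields no payoffs beyond those of static equilibria. We know of no earlier necessary and sufficient condition for the model of [3].

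Several of our tools are borrowed.

- First-order conditions obtained by a change of drift are standard for risk-sensitive games [12].
- Our a priori bound is in the spirit of the convexity method of Briand and Hu [13]. Lyapunov functions for quadratic systems are developed in [14, 15].
- Treating a promised continuation value as a state variable comes from [16, 17].
- Enforcing each of infinitely many shrinking stages by the next one appears in [18].
- Our solution concept and compactness argument follow the weak solutions of Carmona, Delarue and Lacker [19].

## 3. Variational Analysis of Best Responses

### 3.1. Infinite-Population Model

The index $0$ refers to the major agent, and $k\in\{1,\dots,K\}$ to a representative minor agent of type $k$. The index $j$ ranges over both. With the notation of [3], in which $F^\pi=[\pi_1F,\dots,\pi_KF]$ for population weights $\pi_k$, the dynamics are
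$$
\begin{aligned}
dx^0_t&=(A_0x^0_t+F_0^\pi\bar x_t+B_0u^0_t+b_0(t))\,dt+\sigma_0\,dw^0_t,\\
dx^k_t&=(A_kx^k_t+F_k^\pi\bar x_t+G_kx^0_t+B_ku^k_t+b_k(t))\,dt+\sigma_k\,dw^k_t,\\
d\bar x^k_t&=(A_k\bar x^k_t+F_k^\pi\bar x_t+G_kx^0_t+B_k\bar u^k_t+b_k(t))\,dt .
\end{aligned}\tag{1}
$$
The extended states are $X^0=(x^0,\bar x)$ and $X^k=(x^k,x^0,\bar x)$, and $w=(w^0,\dots,w^K)$. The tracking errors are
$$e_0=x^0-H_0^\pi\bar x-\eta_0,\qquad e_k=x^k-H_kx^0-\widehat H_k^\pi\bar x-\eta_k .$$
Set $f_j=\frac{\delta_j}2\langle Q_je_j,e_j\rangle$, $g_j=\frac{\delta_j}2\langle\widehat Q_je_j,e_j\rangle$, $\mathsf R_j=\delta_jR_j$ and $|u|_j^2=\langle\mathsf R_ju,u\rangle$. Agent $j$ minimizes
$$J_j=\mathbb E\,e^{\Lambda^j_0},\qquad \Lambda^j_t=\int_t^T\Big(f_j(X^j_s)+\tfrac12|u^j_s|_j^2\Big)ds+g_j(X^j_T).\tag{2}$$
The model in [3] also has cross terms $S_j$. The substitution $u^j\mapsto u^j+R_j^{-1}S_j^\top e_j$ removes them without changing $B_j,R_j,\sigma_j,\delta_j$, and we work with the transformed model.

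**Assumption 1.** $R_j>0$, $Q_j\ge0$, $\widehat Q_j\ge 0$, $\delta_j>0$, and $b_j$ is continuous. Each $\sigma_j$ is constant and invertible. The state $x^0_0$ is deterministic, and $x^k_0$ is bounded with mean $\bar x^k_0$.

For quadratic polynomials $V_j(t,X^j)$ with coefficients $C^1$ in $t$, define
$$u^{j,*}=-\mathsf R_j^{-1}B_j^\top\nabla_{x^j}V_j,\qquad \gamma^j=(\sigma_i^\top\nabla_{x^i}V_j)_{i=0,\dots,K}.$$
Let $\bar u^{k,*}$ be $u^{k,*}$ evaluated at $x^k=\bar x^k$, and let $\mathcal A^*$ be the generator of (1) under these feedbacks.

**Assumption 2.** There are such polynomials satisfying, on $[0,T]$,
$$\partial_tV_j+\mathcal A^*V_j+\tfrac12|\gamma^j|^2+f_j+\tfrac12|u^{j,*}|_j^2=0,\qquad V_j(T,\cdot)=g_j.\tag{3}$$

Matching coefficients in (3) gives the consistency equations of [3], with $\delta_j\Pi_j$ the Hessian of $V_j$. Assumption 2 always holds for small $T$. The minor agents' reaction to the major agent's state is
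$$\Gamma_k(t)=-B_kR_k^{-1}B_k^\top\Pi_{k,12}(t),$$
where $\Pi_{k,12}$ is the $(x^k,x^0)$ block of $\Pi_k$. We stack these matrices into $\Gamma(t)$.

*Strategies.* We formulate closed-loop play by a change of measure. A *common basis* is a space with a filtration $\mathbb F^0$ satisfying the usual conditions and an $\mathbb F^0$-Brownian motion $\xi$. The filtration may be larger than that of $\xi$, which allows public randomization. We take the product of this space with independent private spaces carrying the pairs $(x_0^k,w^k)$. We write $\mathbb P$ for the product measure and $\bar{\mathbb E}$ for integration over the private spaces.

Given an $\mathbb F^0$-progressive $\bar u$ with $\int_0^T|\bar u|^2dt<\infty$ a.s., define $X^0$ by the last line of (1) and
$$dx^0_t=(A_0x^0_t+F_0^\pi\bar x_t+b_0(t))\,dt+\sigma_0\,d\xi_t.\tag{4}$$
Put $\beta_j=\sigma_j^{-1}B_j$, and let $\mathcal E$ denote the stochastic exponential.

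A *major strategy* is an $\mathbb F^0$-progressive $u^0$ with $\int_0^T|u^0|^2dt<\infty$ a.s. such that $\mathcal E(\int\beta_0u^0d\xi)$ is a martingale. This density defines a measure $\mathbb Q\sim\mathbb P$, under which $w^0=\xi-\int\beta_0u^0dt$ is a Brownian motion and (1) holds. A *minor strategy* of type $k$ is a process with a.s. square-integrable paths that is progressive for the filtration generated by $\mathbb F^0$, $x^k_0$ and $w^k$. Costs are computed under $\mathbb Q$.

**Definition.** An *equilibrium* is a common basis together with $(u^0,u^1,\dots,u^K,\bar u)$ such that:

1. all costs are finite;
2. $u^0$ minimizes $J_0$ given $\bar u$;
3. each $u^k$ minimizes $J_k$ given $(u^0,\bar u)$;
4. $\bar u^k=\bar{\mathbb E}u^k$ for each $k$.

A deviation by the major agent changes the law of the observed path, and the mean field responds to that path, as in [3].

*Conventions.* The letters $C,c$ denote positive constants depending only on the model. We write $\mathbb E_t$ for conditional expectation under $\mathbb Q$ in the product filtration, and
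$$L_t(Y)=\log\mathbb E_te^Y,\qquad q_t=1+|X^0_t|+\sum_k\big(\bar{\mathbb E}|x^k_t|^2\big)^{1/2}.$$
The functional $L_t$ is monotone and convex, and $L_t(ch^{-1}\sup_{t\le s\le t+h}|w_s-w_t|^2)\le C$. Novikov's criterion [20, §3.5] states that $\mathcal E(\int\varphi\,dw)$ is a martingale if $\mathbb E\exp(\frac12\int|\varphi|^2dt)<\infty$ on each interval of a finite partition. The Cauchy–Schwarz inequality gives, for integrals starting at $t$,
$$\mathbb E_t\Big[\mathcal E\Big(\int\varphi\,dw\Big)e^Y\Big]\le\Big(\mathbb E_t\,e^{2Y+\int|\varphi|^2ds}\Big)^{1/2}.\tag{5}$$

### 3.2. Optimality Conditions

For arbitrary strategies, let $v^j=u^j-u^{j,*}(t,X^j)$ and $\bar v=\bar u-\bar u^*(t,X^0)$. Itô's formula and (3) give
$$dV_j+\big(f_j+\tfrac12|u^j|_j^2\big)dt=\gamma^j\cdot dw-\tfrac12|\gamma^j|^2dt+\big(\tfrac12|v^j|_j^2+\ell^j\big)dt.\tag{6}$$
Here $\ell^j=\sum_k\nabla_{\bar x^k}V_j\cdot B_k\bar v^k$, with the additional term $\nabla_{x^0}V_j\cdot B_0v^0$ when $j\ne0$.

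**Lemma 1.** *Let $\tau$ be an $\mathbb F^0$-stopping time after which $\bar v=0$ and, if $j\neq0$, also $v^0=0$. Then every strategy of agent $j$ satisfies $L_\tau(\Lambda^j_\tau)\ge V_j(\tau,X^j_\tau)$, with equality if $v^j=0$ after $\tau$.*

*Proof.* Suppose that $v^j=0$ after $\tau$, or work on the event $\{L_\tau(\Lambda_\tau^j)<\infty\}$. The dynamics after $\tau$ are linear, so in both cases $\sup_{[\tau,T]}|X^j|^2$ has a finite conditional exponential moment of some order $c$. Novikov's criterion on short intervals shows that $\mathcal E(\int_\tau\gamma^jdw)$ has conditional mean one. Now exponentiate (6), in which $\ell^j=0$. ∎

Applying the equality from an arbitrary initial point shows that $V_j\ge0$, so $V_j$ is convex. Lemma 1 also shows that the linear feedbacks form an equilibrium, with major cost $J_0^*=e^{V_0(0,X^0_0)}$.

The next lemma extends the optimality condition of [3] to non-Gaussian environments. It concerns the *stopped cost*
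$$\mathbb E\exp\Big(\int_0^\tau\big(f_k+\tfrac12|u|_k^2\big)dt+V_k(\tau,X^k_\tau)\Big).\tag{7}$$
As in [3], the risk-neutral measure $\widehat{\mathbb P}^k$ has density with respect to $\mathbb Q$ proportional to the exponential in (7), evaluated at the optimum.

**Lemma 2.** *There is $h_0>0$, depending only on the model, with the following property. Fix a major strategy, a time $t_0$, and an $\mathbb F^0$-stopping time $\tau\in[t_0,t_0+h]$ with $h\le h_0$. Suppose that:*

- *for each $k$, $u^k$ minimizes (7), with finite value, subject to $|u_t|_k\le\varrho^k_t$, where $\varrho^k$ is progressive for that agent and takes values in $(0,\infty]$;*
- *$\bar u^k=\bar{\mathbb E}u^k$;*
- *$D$ and $y$ are finite $\mathbb F^0$-progressive processes with $\tau-t\le D_t\le h$ and $L_t(\frac12\int_t^\tau|u^0|_0^2ds)\le y_t$ for $t_0\le t<\tau$.*

*Put $S_t=q_t+|x^k_t|+\sqrt{D_ty_t}$. Then, for $t_0\le t<\tau$,*
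$$\widehat{\mathbb E}^k_t\Big[\sup_{[t,\tau]}|X^k|^2+h^{-1}\sup_{[t,\tau]}|w-w_t|^2+\int_t^\tau\big(|u^k|^2+|\bar u|^2+D_t|u^0|^2\big)ds\Big]\le CS_t^2.\tag{8}$$
*Moreover, almost everywhere, $u^k_t$ is the $|\cdot|_k$-projection of $-\mathsf R_k^{-1}B_k^\top\psi_t$ onto the constraint ball, where*
$$\psi_t=\widehat{\mathbb E}^k_t\Big[e^{A_k^\top(\tau-t)}\nabla_{x^k}V_k(\tau,X^k_\tau)+\int_t^\tau e^{A_k^\top(s-t)}\nabla_{x^k}f_k\,ds\Big],\qquad|\psi_t|\le CS_t.\tag{9}$$
*If $t_0=0$ and the constraint is slack a.e., then $u^k$ minimizes (7) without the constraint.*

*Proof.* Fix $t$. Integrals and suprema are over $[t,\tau]$. For a feasible $u$ that agrees with $u^k$ before $t$, let
$$U(u)=\int\big(f_k+\tfrac12|u|_k^2\big)ds+V_k(\tau,X_\tau^k).$$
This is a nonnegative convex quadratic functional of $u$. The agent can switch controls on any event known to it at time $t$, so $L_t(U(u^k))\le L_t(U(u))$.

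Let $M=1+\sup|X^0|$ and $\omega=\sup|w-w_t|$. By (1),
$$U(0)\le C\big(|x^k_t|^2+M^2+\omega^2\big),\qquad M^2\le C\Big(q_t^2+\omega^2+D_t\!\int|u^0|_0^2+h\!\int|\bar u|^2\Big).$$
Set $\Upsilon=L_t(C_1M^2)$ for a large constant $C_1$, and $I_k=L_t(\frac12\int|\bar u^k|_k^2)$. For small $h_0$, convexity of $L_t$ gives
$$L_t(2U(0))\le C(1+|x^k_t|^2)+\Upsilon,\qquad \Upsilon\le C(q_t^2+D_ty_t)+Ch\sum_kI_k.$$
By Jensen's inequality and the finiteness of (7), each $I_k$ is finite, and hence so is $\Upsilon$. Jensen's inequality and convexity of $L_t$ also give $I_k\le\bar{\mathbb E}L_t(U(u^k))\le Cq_t^2+\Upsilon$. For small $h_0$ we can absorb the term $Ch\Upsilon$. We conclude that $\Upsilon$, $I_k$ and $L_t(2U(0))$ are at most $CS_t^2$.

Let $u$ be feasible and bounded after $t$. Then $U(u)\le2U(0)+\text{const}$, so $L_t(U(u))<\infty$. The difference quotients of $e^U$ from $u^k$ towards $u$ are bounded above by $e^{U(u)}$ and decrease to the derivative. Monotone convergence gives
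$$\widehat{\mathbb E}^k_t\big[U'(u^k)(u-u^k)\big]\ge0.\tag{10}$$
Taking $u=0$ and using convexity, we get $\widehat{\mathbb E}^k_t[U(u^k)-U(0)]\le0$.

For any $Y\ge0$, Jensen's inequality gives $\widehat{\mathbb E}^k_t[Y-U(u^k)]\le L_t(Y)$. The choice $Y=2U(0)$ yields $\widehat{\mathbb E}^k_tU(u^k)\le L_t(2U(0))\le CS_t^2$. Consequently
$$\widehat{\mathbb E}^k_tY\le L_t(Y)+CS_t^2\qquad\text{for all }Y\ge0.\tag{11}$$
Apply (11) to $C_1M^2$, $c\omega^2/h$, $\frac12\int|\bar u^i|_i^2$ and $\frac12\int|u^0|_0^2$. Together with the bound on $\widehat{\mathbb E}^k_tU(u^k)$ and (1), this proves (8) and the bound in (9).

By (8) and truncation, (10) extends to every feasible $u$ with $\widehat{\mathbb E}^k_t\int|u|^2<\infty$. It then reads
$$\widehat{\mathbb E}^k_t\int\langle\mathsf R_ku^k+B_k^\top\psi,\,u-u^k\rangle\,ds\ge0,$$
which is the projection property.

Finally, suppose that $t_0=0$ and the constraint is slack, so that $\mathsf R_ku^k+B_k^\top\psi=0$. By (11), any $u$ with finite stopped cost has $\widehat{\mathbb E}_0^k\int|u|^2<\infty$. Convexity gives $\widehat{\mathbb E}^k_0[U(u)-U(u^k)]\ge0$. By Jensen's inequality, $\widehat{\mathbb E}^k_0e^{U(u)-U(u^k)}\ge1$, so $u$ costs at least as much as $u^k$. ∎

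**Lemma 3.** *In an equilibrium, let $M^j_t=\mathbb E_te^{\Lambda_0^j}$ and write $dM^j/M^j_-=Z^j\cdot dw+dO^j$, where $O^j$ is a local martingale orthogonal to $w$. Let $Z^{jj}$ be the component of $Z^j$ along $w^j$. Then $\mathsf R_ju^j=-\beta_j^\top Z^{jj}$ a.e.*

*Proof.* Put $g=\mathsf R_ju^j+\beta_j^\top Z^{jj}$ and $\Delta=-\mathsf R_j^{-1}g/(1+|g|)$, which is bounded. Under $\mathbb Q'=\mathcal E(\int\beta_j\Delta\,dw^j)_T\,\mathbb Q$, the same state paths solve (1) with control $u^j+\Delta$ and Brownian motion $w'=w^j-\int\beta_j\Delta\,dt$.

Under $\widehat{\mathbb P}=(M^j_T/J_j)\mathbb Q$, the process $\hat w=w^j-\int Z^{jj}dt$ is a Brownian motion. The cost of $u^j+\Delta$ under $\mathbb Q'$ therefore equals
$$J_j\,\widehat{\mathbb E}\Big[\mathcal E\Big(\int\beta_j\Delta\,d\hat w\Big)_T\exp\int_0^T\big(\langle g,\Delta\rangle+\tfrac12|\Delta|_j^2\big)dt\Big].$$
This is strictly less than $J_j$ unless $g=0$ a.e. For $j=0$ the perturbed control is a major strategy, and the claim follows.

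For $j=k$, the common randomness, $x_0^k$ and $w'$ are independent under $\mathbb Q'$, and the first two keep their laws. The conditional expectation of $u^k+\Delta$ given these three is a nonanticipative functional of them. Evaluating it at $w^k$ in place of $w'$ gives a minor strategy. By convexity of $e^{\Lambda^k_0}$ in the control, its cost is at most the displayed quantity. ∎

## 4. Nash Equilibria Beyond Linear Strategies

### 4.1. Uniqueness At and Above the Threshold

**Theorem 4 (Uniqueness).** *Suppose that Assumptions 1–2 hold and that*
$$\delta_0\sigma_0\sigma_0^\top\ge B_0R_0^{-1}B_0^\top.\tag{12}$$
*Then every equilibrium, on every common basis, satisfies $u^j_t=u^{j,*}(t,X^j_t)$ a.e. for all $j$.*

*Proof.* Condition (12) is equivalent to $|\beta_0u|^2\le|u|_0^2$ for all $u$. Fix an equilibrium. Put $\mathbf v=(v^0,\bar v)$, $\chi_t^2=q_t^2+\sum_k|x^k_t|^2$, and
$$\mathcal N=\sup_{[0,T]}\big(\chi^2+|w|^2\big)+\int_0^T|\mathbf v|^2dt .$$
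Finiteness of the costs, Jensen's inequality and (1) give $\mathbb Ee^{c_0\mathcal N}<\infty$ for some $c_0>0$.

Suppose that all $v^j$ vanish after a time $T_1$, as they do for $T_1=T$. Then so does $\bar v$, since $\bar v^k=\bar{\mathbb E}v^k$. We show that they vanish on $I=[T_1-h,T_1]$ for all $h\le T_1$ below a bound independent of $T_1$. Iterating proves the theorem.

*(I) The major agent's value grows at most quadratically.* Let $y_t=L_t(\Lambda^0_t)$. By Lemma 1, Lemma 2 applies with $\tau=T_1$, $D=h$ and no constraint. Thus $|u^k_s|\le C(q_s+|x^k_s|+\sqrt{hy_s})$ on $I$.

Fix $t\in I$ with $t<T_1$. Let $\xi^\#=\sup_{[t,T_1]}|\xi-\xi_t|$, and let $\operatorname{av}$ denote the average over $s\in[t,T_1]$. Grönwall's inequality, applied to (4) and the last two lines of (1), gives
$$\sup_{[t,T_1]}q^2\le C\big(q_t^2+(\xi^\#)^2+h^3\operatorname{av}y_s\big).\tag{13}$$
For small $h$, the state cost $H=\int_t^{T_1}f_0\,ds+V_0(T_1,X^0_{T_1})$ therefore satisfies
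$$H\le C\big(q_t^2+(\xi^\#)^2\big)+\tfrac12\operatorname{av}y_s .$$

Define
$$\Theta_s(u)=\int_t^s\beta_0u\cdot d\xi+\frac12\int_t^s\big(|u|_0^2-|\beta_0u|^2\big)dr.$$
Using $u$ on $[t,T_1]$ and $u^0$ afterwards has conditional cost $\mathbb E^{\mathbb P}_te^{\Theta_{T_1}(u)+H}$. Since $f_0\ge0$, we also have $\mathbb E_t^{\mathbb P}e^{\Theta_s(u^0)+y_s}\le e^{y_t}$.

Consider the deviation $u'_s=\frac{T_1-s}{2(T_1-t)}u^0_s$ on $[t,T_1]$. By (12), $|\beta_0(u'-u^0)|^2\le|u^0|_0^2$. Finiteness of $J_0$ thus implies Novikov's criterion under $\mathbb Q$, so $u'$ is a major strategy. Again by (12), the second integrand in $\Theta$ is a nonnegative quadratic form, and hence $\Theta_{T_1}(u')\le\frac12\operatorname{av}\Theta_s(u^0)$.

Optimality of $u^0$, followed by the Cauchy–Schwarz and Jensen inequalities, gives
$$e^{y_t}\le\mathbb E^{\mathbb P}_te^{\Theta_{T_1}(u')+H}\le\Big(\operatorname{av}\mathbb E^{\mathbb P}_te^{\Theta_s(u^0)+y_s}\Big)^{1/2}\Big(\mathbb E^{\mathbb P}_te^{C(q_t^2+(\xi^\#)^2)}\Big)^{1/2}\le e^{y_t/2+Cq_t^2}.$$
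Hence $y_t\le Cq_t^2$ on $I$. Repeating the Grönwall argument with this bound gives
$$q_s+|\bar u_s|\le C(q_t+\xi^\#)\qquad\text{for a.e. }s\in[t,T_1].$$

*(II) Integrability of the value ratios.* Let $m^j_t=\exp\big(L_t(\Lambda^j_t)-V_j(t,X^j_t)\big)$. By Lemma 1, $m^j_{T_1}=1$. We claim that
$$|\log m^j_t|\le L_t(C\sqrt h\,\mathcal N),\qquad t\in I.$$
The lower bound on $\log m^j_t$ follows from (6) and Jensen's inequality, because $\int_I(|\ell^j|+|\gamma^j|^2)ds\le C\sqrt h\,\mathcal N$.

For the upper bound, let agent $j$ switch to its linear feedback at time $t$. If $j\ne0$, its new state is bounded by $C\sqrt{\mathcal N}$, and (5) and (6) give the claim. If $j=0$, the last bound in (I) and Novikov's criterion under $\mathbb P$ show that the switch is admissible. Then (5) and (6) give
$$m^0_t\le\Big(\mathbb E^{\mathbb P}_te^{Ch(q_t^2+(\xi^\#)^2)}\Big)^{1/2}\le e^{Chq_t^2}.$$
This proves the claim. By Doob's inequality, for any given $p>1$ the variables $\sup_I(m^j)^{\pm p}$ are integrable once $pC\sqrt h\le c_0$.

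*(III) A Lyapunov argument.* Let $\zeta^j=Z^j-\gamma^j$. By (6) and Lemma 3,
$$\frac{dm^j}{m^j_-}=\zeta^j\cdot dw+dO^j-\big(\tfrac12|v^j|_j^2+\ell^j+\gamma^j\cdot\zeta^j\big)dt,$$
with $|v^j|\le C|\zeta^j|$, $|\gamma^j|\le C\chi$ and $|\ell^j|\le C\chi|\mathbf v|$.

For $\lambda>1$, the convex function $\Phi(m)=m^\lambda+m^{-\lambda}-2\ge0$ satisfies
$$m^2\Phi''\ge\lambda(\lambda-1)(\Phi+2),\qquad|m\Phi'|=\lambda\sqrt{\Phi(\Phi+4)}.$$
In Itô's formula for $\Phi(m^j)$, the second-order and jump terms due to $O^j$ are nonnegative. Fix $\lambda$ large, depending only on the model. By Young's inequality, for every $\varepsilon>0$ the remaining drift is at least
$$|v^j|^2-\varepsilon|\mathbf v|^2-\Phi(m^j)\big(\varepsilon|\mathbf v|^2+C_\varepsilon\chi^2\big).$$

Take $\varepsilon=\min\{c_0/4,\,1/(2K+2)\}$. For $r>0$ set
$$\Psi_t=\sum_j\Phi(m^j_t),\qquad E_t=\exp\int_{T_1-h}^t\big(\varepsilon|\mathbf v|^2+C_\varepsilon r^2\big)ds.$$
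By (II), we may choose $h$ so that $\sup_I\Psi\in L^4$. This justifies removing the localization when we take expectations in Itô's formula for $E\Psi$.

The weight $E$ is $\mathbb F^0$-adapted, so Jensen's inequality gives $\mathbb E[E_t|\mathbf v_t|^2]\le\mathbb E[E_t\sum_j|v^j_t|^2]$. Since $\Psi_{T_1}=0$ and $E\ge1$, we obtain
$$\frac12\,\mathbb E\int_I\sum_j|v^j|^2dt\le C_\varepsilon\,\mathbb E\int_IE\,\Psi\,\chi^2\mathbf 1_{\{\chi>r\}}\,dt\le C_\varepsilon h\,e^{(C_\varepsilon h-c_0/4)r^2}\,\mathbb E\Big[\mathcal Ne^{c_0\mathcal N/2}\sup_I\Psi\Big].$$
The last expectation is finite by Hölder's inequality. Take $h<c_0/(4C_\varepsilon)$ and let $r\to\infty$. ∎

**Remark 1 (Role of the Threshold).** Condition (12) is used only in (I). It says that the major agent's cost exponent, including the Girsanov density, is convex in its control. Equivalently, its control cost dominates the exponent in Novikov's criterion.

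### 4.2. Multiplicity Below the Threshold

**Theorem 5 (Multiplicity).** *Suppose that Assumptions 1–2 hold, that (12) fails, and that*
$$Q_0H_0^\pi\,\Gamma(0)\,B_0\ne0.\tag{14}$$
*Then for every $J\ge J_0^*$ there is an equilibrium, on a suitable common basis, with $J_0=J$.*

The equilibria begin with a short episode made of rounds, after which all agents use the linear feedbacks. In each round the major agent first moves its state by a large amount. The minor agents anticipate this move, so the round is costly to the major agent even if it stays put. The major agent must then exert wasteful effort, and failure to do so is likely to trigger a much larger round.

*Proof.* Write $\beta=\beta_0$ and $\mathsf K=\beta\mathsf R_0^{-1}\beta^\top$. Since (12) fails, the largest eigenvalue of $\mathsf K$ is $1+\kappa$ with $\kappa>0$. Let $z^f$ be a corresponding unit eigenvector, and let $\rho=1/(1+\kappa)$. Then $|u|_0^2\ge\rho|\beta u|^2$ for all $u$.

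The matrices $\mathsf K$ and $\beta$ have the same range. By (14), we can choose $z^s$ such that $\nu=-\mathsf Kz^s$ is a unit vector with $Q_0H_0^\pi\Gamma(0)\sigma_0\nu\ne0$.

We use parameters
$$r_n=h^{-2n^2},\qquad a_n=\alpha h^{-n}r_n^2,\qquad 0<\epsilon_n\le h^{n+1}r_{n+1}^{-2}.$$
First $\alpha\ge1$ is chosen large, then $h$ small, and then each $\epsilon_n$ small. The constants $C,c$ do not depend on $h$ or $n$.

*(I) The episode.* Round $n\ge1$ starts at time $\theta_n$, with $\theta_1=0$, and consists of two phases and a lottery. In each phase $Z$ is a constant vector, and
$$u^0=-\mathsf R_0^{-1}\beta^\top Z,\qquad dy=Z\cdot d\xi+\tfrac12\langle(\mathsf K-I)Z,Z\rangle\,dt-f_0\,dt,\qquad y_{\theta_n}=a_n.\tag{15}$$
The process $y$ is the logarithm of the cost-to-go promised to the major agent.

- *Slow phase.* Here $Z=4r_nh^{-n}z^s$, so that $\beta u^0=4r_nh^{-n}\nu$. The phase ends at the first time $\theta_n'$ at which $|\xi-\xi_{\theta_n}|=r_n$ or a time $h^n$ has elapsed.
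- *Fast phase.* Here $Z=z^f/\epsilon_n$. The phase ends at the first time $\theta_{n+1}$ at which $y$ reaches an endpoint of
$$\mathcal I_n=\big(V_0(\theta_n',X^0_{\theta_n'})+1,\ a_{n+1}-1\big),$$
or $|\xi-\xi_{\theta_n'}|=\epsilon_n^{1/3}$, or a time $\epsilon_n$ has elapsed.
- *Lottery.* Let $V=V_0(\theta_{n+1},X^0_{\theta_{n+1}})$ and $y_-=y_{\theta_{n+1}-}$. A public lottery starts round $n+1$ with probability
$$p_n=\frac{e^{y_-}-e^V}{e^{a_{n+1}}-e^V}.$$
Otherwise the episode ends, and we set $\tau=\theta_{n+1}$ and $y_\tau=V$. The lottery preserves the conditional mean of $e^y$.

After $\tau$, all agents use the linear feedbacks. The remaining duration of the episode is at most $D_t=2h^n$ in slow phase $n$, and at most $D_t=3h^{n+1}$ in fast phase $n$. In particular $\tau\le2h<T$.

We provisionally restrict the minor agents, during the episode, to
$$|u^k_t|_k\le h^{-1/4}(r+W^k_t),\qquad W^k_t=\sup_{s\le t}|w^k_s|,\tag{16}$$
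where $r=r_n$ in slow phase $n$ and $r=r_{n+1}$ in fast phase $n$. Suppose that $\bar u$ is the mean of such controls. Up to the end of round $n$ we have $|\xi|\le Cr_n$. Hence, for any controls satisfying (16),
$$q_t\le Cr_n,\qquad|x^k_t|^2+\int_0^t|u^k|^2ds\le C\big(r_n^2+(W_t^k)^2\big),\qquad t\le\theta_{n+1}.\tag{17}$$

In slow phase $n$ it follows that $|y-a_n|\le Ch^{-n}r_n^2$, with $C$ independent of $\alpha$. We fix $\alpha$ so that $a_n/2\le y\le2a_n$ there. For small $h$, the fast phase then starts with $y\in\mathcal I_n$. We choose $\epsilon_n$ so small that:

- **(F1)** during fast phase $n$, $V_0(t,X_t^0)$ changes by at most $1$ and $\int f_0\,dt\le1$;
- **(F2)** under $\mathbb P$, given the past, the probability that this phase ends without $y$ reaching an endpoint of $\mathcal I_n$ is at most $e^{-2\kappa a_n}$.

Property (F1) can be met because $X^0$ changes by at most $C(\epsilon_n^{1/3}+\epsilon_nh^{-1/4}r_{n+1})$. Property (F2) can be met because, over a time $\epsilon_n$, $\xi$ moves on the scale $\epsilon_n^{1/2}$, while $y+\int f_0\,dt$ has a Gaussian increment of variance $1/\epsilon_n$. By (F1), $0\le p_n\le e^{-1}$. At the upper endpoint, $p_n\ge e^{-2}$.

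A Girsanov density is continuous, so it does not alter the conditional probabilities of the lotteries. The density of $u^0$ stopped at $\tau\wedge\theta_n$ thus gives mass at most $e^{1-n}$ to $\{\tau>\theta_n\}$. Its value at $\tau$ therefore has mean one. Since the feedback after $\tau$ is linear, $u^0$ is a major strategy. Under every major strategy, the episode has finitely many rounds a.s.

For any major strategy $u'$, with measure $\mathbb Q'$ and Brownian motion $w'$, define
$$N_t=\exp\Big(y_t+\int_0^t\big(f_0+\tfrac12|u'|_0^2\big)ds\Big),\qquad t\le\tau.$$
Between lotteries, (15) gives
$$d\log N=Z\cdot dw'-\tfrac12|Z|^2dt+\tfrac12|u'-u^0|_0^2\,dt.$$
Over any finite number of rounds, $N$ is therefore a $\mathbb Q'$-martingale multiplied by $\exp(\frac12\int|u'-u^0|_0^2dt)$. Taking $u'=u^0$ and using Fatou's lemma and Lemma 1, we get
$$J_0(u^0)\le e^{a_1},\qquad\mathbb Q(\tau>\theta_n)\le e^{a_1-a_n},\qquad L_t\Big(\tfrac12\int_t^\tau|u^0|_0^2ds\Big)\le y_t.\tag{18}$$

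*(II) Equilibrium among the minor agents.* For each type and each phase, consider the processes on $[0,2h]$ that are progressive for the private filtration alone and satisfy that phase's bound (16). Let $\mathcal C$ be the countable product of these sets, each with its weak $L^2$ topology. It is convex, compact and metrizable.

A path $\xi$ and a point $\mathbf u\in\mathcal C$ determine the episode nonanticipatively, along the scenario in which no lottery ends it. In each phase we use the corresponding components of $\mathbf u$ as the minor controls, and their private means as $\bar u$.

Call a random pair $(\xi,\mathbf u)$ a *plan* if $\xi$ is a Brownian motion for the filtration generated by $\xi$ and $(\mathbf u\mathbf 1_{[0,t]})_t$. A plan gives a common basis: add independent uniform variables for the lotteries, and enlarge the filtration progressively by $\tau$. Part (I) applies to this basis. Before $\tau$, the lotteries reveal only that the episode continues. Every minor strategy satisfying (16) is therefore described by an adapted random element $\phi$ of $\mathcal C$.

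The sum over types of the stopped costs (7) has the form $\mathbb E^{\mathbb P}\sum_nc_n(\xi,\mathbf u,\phi)$, where
$$c_n=p_1\cdots p_{n-1}(1-p_n)\,\mathcal E\Big(\int\beta u^0d\xi\Big)_{\theta_{n+1}}\sum_k\bar{\mathbb E}\,e^{U_{k,n}}.$$
Here $U_{k,n}$ is the exponent in (7) with $\tau=\theta_{n+1}$, control $\phi$ and environment $\mathbf u$. Each $c_n$ is bounded, and convex in $\phi$. By (17) and (18), for small $h$,
$$\mathbb E^{\mathbb P}c_n\le Ce^{Cr_n^2+a_1-a_n}\le Ce^{a_1-a_n/2}.$$
The series thus converges uniformly over all plans and all $\phi$.

For any plan, each barrier that $\xi$ or $y$ reaches would a.s. be crossed immediately if the phase continued. This follows from the law of the iterated logarithm at a stopping time. Call a point $(\xi,\mathbf u)$ with this property *regular*. Weak convergence of uniformly bounded mean controls implies uniform convergence of the states. By induction over the phases, $X^0$, $\theta_n$, $\theta_n'$, $p_n$ and the density in $c_n$ are continuous at regular points. At such points, $c_n$ is jointly continuous when $\phi$ converges strongly in each component. By convexity, it is jointly lower semicontinuous when $\phi$ converges weakly.

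Choose nonanticipative continuous-path approximations $\xi^N$ of $\xi$, each with finitely many possible paths, converging uniformly in probability. The elements of $\mathcal C$ adapted to $\xi^N$ form a compact convex subset $\mathcal C_N$ of a finite power of $\mathcal C$. On $\mathcal C_N\times\mathcal C_N$, the expected cost is jointly lower semicontinuous, continuous in $\mathbf u$, and convex in $\phi$. The best-response correspondence therefore has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives a fixed point $\mathbf u_N$.

Along a subsequence, $(\xi,\mathbf u_N)$ converges in law to some $(\xi,\mathbf u)$. Independence of future Brownian increments passes to the limit, so the limit is a plan. Let $\phi(\xi,\mathbf u)$ be a nonanticipative map into $\mathcal C$ that is continuous for the strong topology on its values. Then $\phi(\xi^N,\mathbf u_N)\in\mathcal C_N$. Writing $c=\sum_nc_n$, we obtain
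$$
\begin{aligned}
\mathbb E^{\mathbb P}c(\xi,\mathbf u,\mathbf u)&\le\liminf_N\mathbb E^{\mathbb P}c(\xi,\mathbf u_N,\mathbf u_N)\\
&\le\lim_N\mathbb E^{\mathbb P}c\big(\xi,\mathbf u_N,\phi(\xi^N,\mathbf u_N)\big)=\mathbb E^{\mathbb P}c\big(\xi,\mathbf u,\phi(\xi,\mathbf u)\big).
\end{aligned}
$$
Every adapted $\phi$ is a strong limit in probability of such maps. Indeed, we can approximate it by simple processes with continuous coefficients and then project pointwise onto the balls (16). Hence, in the limiting plan, each $u^k$ minimizes (7) subject to (16), and $\bar u^k=\bar{\mathbb E}u^k$.

By (18), Lemma 2 applies with $t_0=0$ and $2h$ in place of $h$. In every phase $D_ty_t\le Cr^2$, so $|\psi_t|\le C(r+W^k_t)$. For small $h$, the constraint (16) is therefore slack. By Lemmas 2 and 1, each $u^k$ is optimal on $[0,T]$ among all minor strategies. Moreover,
$$u^k_t=-\mathsf R_k^{-1}B_k^\top\psi_t\quad\text{for }t<\tau,\qquad\bar{\mathbb E}|u^k_t|^2\le Cr_n^2\quad\text{in slow phase }n.\tag{19}$$

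It remains to prove that $u^0$ is optimal. Fix a major strategy $u'$ with finite cost. Let $\mathbb E'$ denote expectation under $\mathbb Q'$, and put $y'_t=\log\mathbb E'_te^{\Lambda^0_t}$, with $\Lambda^0$ evaluated at $u'$. Since $\mathbb Q'\sim\mathbb Q$, the identities and bounds in (8), (9) and (19) also hold $\mathbb Q'$-a.e.

*(III) A new round is costly under every strategy.* We claim that
$$y'_{\theta_n}\ge3a_{n-1}\quad\text{on }\{\tau>\theta_n\},\qquad n\ge2.\tag{20}$$
Let $\varsigma$ be the first time after $\theta_n$ at which $|\xi-\xi_{\theta_n}|=h^{n+1}r_n$, capped at $\theta_n+h^n/2$. By (17), $q_{\theta_n}\le Cr_{n-1}\le Ch^{n+1}r_n$. By (19), $q_t\le Ch^nr_n$ on $[\theta_n,\varsigma]$.

Fix $t\in[\theta_n,\varsigma]$, so that $r_n\le S_t\le C(r_n+|x^k_t|)$. Let $\omega=\sup_{[t,\tau]}|w^0-w^0_t|$ and $d=4r_nh^{-n}(\theta_n'-t)$. Then
$$|\xi_{\theta_n'}-\xi_{\theta_n}-d\nu|\le\omega+h^{n+1}r_n.$$
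If the slow phase ends at the barrier, then $|\xi_{\theta_n'}-\xi_{\theta_n}|=r_n$. If it ends at the time limit, this norm is at most $r_n$, while $d\ge2r_n$. In both cases $|d-r_n|\le\omega+h^{n+1}r_n$.

After $\theta_n'$ the episode lasts at most $3h^{n+1}$. By (8) with $D_t=2h^n$, we have $\widehat{\mathbb E}^k_t\int_{\theta_n'}^\tau|u^0|ds\le C\sqrt h\,S_t$ and $\widehat{\mathbb E}^k_t\omega\le C\sqrt h\,S_t$. Hence
$$\widehat{\mathbb E}^k_t|\xi_\tau-\xi_t-r_n\nu|\le C\sqrt h\,S_t.$$
Using (1), (4) and (8) once more,
$$\widehat{\mathbb E}^k_t\big|X^k_\tau-X^k_t-(0,\,r_n\sigma_0\nu,\,0)\big|\le C\sqrt h\,S_t.$$
Substitution in (9) gives
$$\psi_t=r_n\delta_k\Pi_{k,12}(0)\sigma_0\nu+O\big(q_t+|x^k_t|+\sqrt h\,r_n\big).$$
By (19), after averaging over the private variables,
$$B_k\bar u^k_t=r_n\Gamma_k(0)\sigma_0\nu+O(\sqrt h\,r_n).$$
Integrating the equations for $X^0$, we find that on $[\theta_n,\varsigma]$
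$$e_0(X^0_t)=-(t-\theta_n)\,r_n\,H_0^\pi\Gamma(0)\sigma_0\nu+O(h^{n+1/2}r_n).$$

If $\varsigma=\theta_n+h^n/2$, the choice of $\nu$ gives $\int_{\theta_n}^\varsigma f_0\,dt\ge ch^{3n}r_n^2$ for small $h$.

Otherwise $\xi$ has moved by $h^{n+1}r_n\ge1$ within a time $h^n/2$. The event that $w'$ moves by at most $1/2$ on $[\theta_n,\theta_n+h^n]$ has conditional $\mathbb Q'$-probability at least $1/2$. On this event, the Cauchy–Schwarz inequality gives $\int_{\theta_n}^\varsigma|u'|_0^2dt\ge ch^{n+2}r_n^2\ge ch^{3n}r_n^2$.

Combining the two cases with Jensen's inequality yields $y'_{\theta_n}\ge ch^{3n}r_n^2$. This lower bound equals $c\alpha^{-1}h^{3-4n}a_{n-1}$, which proves (20) for small $h$.

*(IV) The promise is accurate up to a constant.* We claim that
$$y'_{\theta_n'}\ge y_{\theta_n'}-C\quad\text{on }\{\tau>\theta_n\},\qquad n\ge1.\tag{21}$$
In this step, expectations are conditional on the information at $\theta_n'$, and integrals are over fast phase $n$. Put $\varphi=\beta u'$ and
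$$F=\log\big((1-p_n)e^V+p_ne^{3a_n}\big)\ge0,\qquad G=\mathcal E\Big(\int\varphi\,d\xi\Big)\exp\Big(\frac\rho2\int|\varphi|^2dt+F\Big).$$
Lemma 1 and (20) bound the cost after the two lottery outcomes. Since $|u'|_0^2\ge\rho|\varphi|^2$, we get $e^{y'_{\theta_n'}}\ge\mathbb E^{\mathbb P}G$.

Because $\kappa\rho=1-\rho$,
$$\mathcal E\Big((1-\rho)\int\varphi\,d\xi\Big)=G^{1-\rho}\,\big(e^{-\kappa F}\big)^{\rho}.$$
The $\mathbb P$-mean of the left side equals $\mathbb E'\mathcal E(-\rho\int\varphi\,dw')$. This is one by Novikov's criterion, since $\rho^2|\varphi|^2\le|u'|_0^2$ and $u'$ has finite cost. As $0<\rho<1$, Hölder's inequality gives
$$y'_{\theta_n'}\ge-\frac1\kappa\log\mathbb E^{\mathbb P}e^{-\kappa F}.$$

We bound $F$ according to how the fast phase ends.

- At the lower endpoint, (F1) gives $F\ge V-1\ge y_--3$.
- At the upper endpoint, $F\ge3a_n-2\ge2a_n$.
- In the other cases $F\ge0$, and by (F2) they have probability at most $e^{-2\kappa a_n}$.

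By (15), $\exp(-\kappa(y+\int f_0\,dt))$ is a $\mathbb P$-martingale in the fast phase. Using (F1) and $y_{\theta_n'}\le2a_n$, we conclude that
$$\mathbb E^{\mathbb P}e^{-\kappa F}\le(e^{4\kappa}+2)\,e^{-\kappa y_{\theta_n'}}.$$
This proves (21).

*(V) Optimality of the major agent's strategy.* By (I), $e^{a_1}\le\mathbb E'N_{\tau\wedge\theta_n'}$. Apply Lemma 1 on $\{\tau\le\theta_n\}$ and (21) on its complement to obtain
$$e^{a_1}\le J_0(u')+e^C\,\mathbb E'\big[e^{\Lambda^0_0}\mathbf 1_{\{\tau>\theta_n\}}\big].$$
The last term tends to zero, because $J_0(u')<\infty$ and $\mathbb Q'(\tau>\theta_n)\le e^{1-n}$. Thus $J_0(u')\ge e^{a_1}$. Together with (18) and (II), this shows that we have an equilibrium with $J_0=e^{a_1}$.

Given $J\ge J_0^*$, choose $h$ so small that $e^{a_1}\ge J$. A public coin toss at time $0$ between this equilibrium and the linear one is again an equilibrium. For a suitable bias of the coin, its major cost is $J$. ∎

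**Remark 2 (Scope).** Theorem 5 uses public randomization both in the lotteries and in the weak limit of (II). We make no claim of multiplicity among equilibria whose common filtration is generated by $\xi$ alone. Some coupling condition is needed: if $F_0=H_0=0$, the major agent faces a single-agent problem, and its cost is $J_0^*$ in every equilibrium.

### 4.3. Two Scalar Models

For scalar states and one type of minor agent, condition (12) reads $\delta_0R_0\sigma_0^2\ge B_0^2$. Condition (14) reads $Q_0H_0B_0B_1\Pi_{1,12}(0)\ne0$.

The Riccati equations are autonomous and polynomial, so $\Pi_{1,12}(0)$ is analytic in $T$ on the interval of horizons where they are solvable. Without terminal costs,
$$\Pi_{1,12}(0)=-Q_1H_1T+O(T^2).$$
In both examples of [3], condition (14) therefore holds for all small horizons, and for all solvable horizons outside a discrete set. For those horizons, and with initial states as in Assumption 1, we obtain the following.

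- In the toy model of [3], $\delta_0=R_0=B_0=1$. With nonzero volatilities, the equilibrium is unique if and only if $|\sigma_0|\ge1$, whatever the minor agents' volatility.
- In the numerical example of [3], $\delta_0R_0=2$, $\sigma_0=1/2$ and $B_0=1$. The linear equilibrium computed there is one of a continuum. Doubling $\delta_0$ makes the equilibrium unique on every horizon on which the modified consistency equations are solvable.

## 5. Conclusions

We studied the infinite-population LQG risk-sensitive major-minor game with path-dependent strategies and public randomization. Under Assumptions 1–2 and the coupling condition (14), the linear equilibrium is the only finite-cost equilibrium exactly when $\delta_0\sigma_0\sigma_0^\top\ge B_0R_0^{-1}B_0^\top$. Below this threshold, the minor agents' expectations can impose an arbitrarily large cost on the major agent. Our results do not determine whether some equilibrium gives the major agent a cost below $J_0^*$, and they do not address the finite-population game.

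## References

[1] D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, *IEEE Trans. Automat. Control* 18 (1973).

[2] M. Huang, Large-population LQG games involving a major player: the Nash certainty equivalence principle, *SIAM J. Control Optim.* 48 (2010).

[3] H. Liu, D. Firoozi, M. Breton, LQG risk-sensitive single-agent and major-minor mean-field game systems: a variational framework, arXiv:2305.15364.

[4] T. Chen, M. Huang, Risk-sensitive linear-quadratic-Gaussian graphon mean-field games, arXiv:2604.23313.

[5] H. Tembine, Q. Zhu, T. Başar, Risk-sensitive mean-field games, *IEEE Trans. Automat. Control* 59 (2014).

[6] X. Y. Ren, D. Firoozi, Risk-sensitive mean field games with common noise: a theoretical study with applications to interbank markets, arXiv:2403.03915.

[7] F. Delarue, P. Lavigne, Robust mean-field games under entropy-based uncertainty, arXiv:2603.18628.

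[8] S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.

[9] F. Delarue, C. Mou, Major-minor mean field games: common noise helps, arXiv:2501.02627.

[10] C. Meynard, Lipschitz solutions to mean field games with a major player and applications, arXiv:2603.15204.

[11] E. Faingold, Y. Sannikov, Reputation in continuous-time games, *Econometrica* 79 (2011).

[12] N. El Karoui, S. Hamadène, BSDEs and risk-sensitive control, zero-sum and nonzero-sum game problems of stochastic functional differential equations, *Stochastic Process. Appl.* 107 (2003).

[13] P. Briand, Y. Hu, Quadratic BSDEs with convex generators and unbounded terminal conditions, *Probab. Theory Related Fields* 141 (2008).

[14] A. Bensoussan, J. Frehse, Stochastic games for N players, *J. Optim. Theory Appl.* 105 (2000).

[15] H. Xing, G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Ann. Probab.* 46 (2018).

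[16] D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, *Econometrica* 58 (1990).

[17] Y. Sannikov, Games with imperfectly observable actions in continuous time, *Econometrica* 75 (2007).

[18] B. D. Bernheim, A. Dasgupta, Repeated games with asymptotically finite horizons, *J. Econom. Theory* 67 (1995).

[19] R. Carmona, F. Delarue, D. Lacker, Mean field games with common noise, *Ann. Probab.* 44 (2016).

[20] I. Karatzas, S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.
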